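# Statistical Query Lower Bounds Hold for Plain SGD on Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical query (SQ) lower bounds are the usual explanation for the failures of stochastic gradient descent (SGD), but they apply only after the gradients are perturbed. Known unconditional super-polynomial bounds for the unmodified algorithm need a narrow network, or a loss under which the neurons do not interact. We prove that SQ lower bounds hold for plain online SGD on bias-free two-layer ReLU networks of any polynomial width. Both layers are trained, with the squared or logistic loss, in exact arithmetic and with no assumption on the trajectory. We require Gaussian or Gaussian-smoothed inputs, an output layer initialized near zero, and a step size below a fixed inverse polynomial in the network size. On every SQ-hard binary classification problem, the trained weights are then close in total variation to weights trained on random labels. In particular, SGD needs $\Omega(d^{k/2})$ steps to learn a $k$-sparse parity, and $e^{\Omega(d)}$ steps to learn an explicit teacher network of width $O(d)$. The proof shows that the sampling noise of SGD hides each individual example.

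**Keywords:** SGD, statistical queries, lower bounds, overparameterization, multi-index models

## 1 Introduction

Neural networks trained by SGD fail on some targets that they can easily represent (Shalev-Shwartz et al., 2017). The accepted explanation comes from the SQ model (Kearns, 1998; Blum et al., 1994). If the possible targets are nearly orthogonal, approximate expectations reveal almost nothing about which one generated the data. This reasoning has been applied to parities, to multi-index models and to small teacher networks (Diakonikolas et al., 2020; Goel et al., 2020).

SGD, however, is not an SQ algorithm. Each update is an exact function of one example, and the weights can record that example. Specially built networks use this to simulate any efficient learner (Abbe and Sandon, 2020; Abbe et al., 2021). Most lower bounds therefore add noise to the updates or round large-batch gradients (see also Abbe and Boix-Adserà, 2022; Shoshani and Shamir, 2025). Abbe and Sandon conjectured that randomly initialized networks fail on hard targets even without added noise. Abbe et al. (2023) asked whether the regularity of a network can act like a query restriction.

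Barzilai and Shamir (2026) recently proved lower bounds for unmodified SGD on multi-index models, by tracking the alignment of the first layer with the hidden subspace. Their general theorem needs first-layer width $m\lesssim\sqrt d$ and a bound on a gradient condition number along the trajectory. Their results for wide networks use the correlation loss and a fixed output layer, so each neuron evolves on its own.

Other unconditional results treat a single neuron (Ben Arous et al., 2021), stop after $O(d)$ samples (Abbe et al., 2022), or require the learner to fit in $o(d^2)$ bits (Raz, 2018). None of them gives a super-polynomial bound for a wide network whose neurons interact. This leaves the following question:

> *Do SQ lower bounds hold for SGD itself, on an ordinary overparameterized network with an ordinary loss?*

We show that they do for two-layer ReLU networks trained with a small step size. Our contributions are as follows.

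- In Section 4 we prove a general transfer theorem. After $T$ steps, the weights are within total variation distance $O(T\Delta+Te^{-cd})$ of weights trained on random labels, where $\Delta$ is the average correlation that governs SQ lower bounds. The targets need no low-dimensional structure. We also prove the same bound for smooth predictors of any depth, conditional on a polynomially bounded condition number along the random-label run.
- In Section 5 we derive lower bounds for fixed, explicit targets: teacher networks, parities, and multi-index models with a large information exponent. For one teacher of width $O(d)$, every student of polynomial width needs exponentially many steps to beat random guessing.

The main restriction is the step size, which must be at most $(md)^{-C_0}$ for a large absolute constant $C_0$. It does not depend on the time horizon or on the target. The bounds extend far beyond the $\eta^{-2}$ steps after which the noise has changed the weights substantially, so they do not follow from a gradient flow or kernel approximation. In their own setting, Barzilai and Shamir allow much larger steps and obtain a sharper dependence on the information exponent.

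## 2 Setting and Preliminaries

**Predictor class.** We train all $N=m(d+1)$ parameters $\theta=(a_i,w_i)_{i\le m}$ of the network
$$f_\theta(x)=\sum_{i=1}^m a_i[w_i\cdot x]_+,\qquad x\in\mathbb R^d .$$

**Targets.** Labels lie in $\{\pm1\}$. A target is a function $f^\star:\mathbb R^d\to[-1,1]$, and $\mathbb E[y\mid x]=f^\star(x)$. Noiseless labels are allowed. The target $f^\star=0$ gives *random labels*.

**Plain SGD.** Given i.i.d. examples $z_t=(x_t,y_t)$ and a loss $\ell$, the iterates are
$$\theta_t=\theta_{t-1}-\eta\,\nabla_\theta\,\ell\big(y_tf_{\theta_{t-1}}(x_t)\big).$$
We write $\mu_T^{f^\star}$ for the law of $\theta_T$, and $\mu_T^0$ for its law under random labels.

**SQ hardness.** For a distribution $\mathcal F$ over targets, define
$$\Delta(\mathcal F)=\sup_{\|\phi\|_{L_2}\le1}\ \mathbb E_{f^\star\sim\mathcal F}\big|\mathbb E_x[f^\star(x)\phi(x)]\big| .$$
By Markov's inequality, $q$ queries of tolerance $\tau$ can all be answered as if the labels were random, except with probability $q\Delta/\tau$. A Boolean class has SQ dimension at least $D$ if it contains $D$ functions whose pairwise correlations are at most $1/D$ in absolute value. The uniform distribution on these functions has $\Delta\le\sqrt{2/D}$ (Appendix D). The SQ dimension characterizes weak SQ learning up to polynomial factors (Blum et al., 1994).

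**Additional notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\mathrm{TV}$ for total variation distance, $\hat w=w/\|w\|$, and $W$ for the matrix with rows $w_i$.

## 3 How SGD Hides Its Samples

This section describes the proof informally.

**Comparing with random labels.** Following Abbe and Sandon (2020), we replace true labels by random ones, one step at a time. Suppose that, in the random-label run, the weights $\theta_t$ reveal little about the last example $z_t$. Then the effect of its label on the law of $\theta_t$ is a correlation between $f^\star$ and a function of bounded norm, which is $O(\Delta)$ on average. The precise requirement is a variant of bounded maximal leakage (Issa et al., 2020). Abbe and Sandon hide the example with injected noise. We show that SGD hides it unaided, an effect studied empirically by Hyland and Tople (2019).

**Earlier examples hide the last one.** Split a small Gaussian component off each of $K$ earlier inputs. If the step size is small, $\theta_t$ depends almost linearly on these components. If they also move the parameters in every direction, they act as Gaussian noise much larger than one step. This property must hold for exponentially long. It would fail, for instance, if two neurons nearly coincided, since their difference would record the rare examples that separate them.

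**ReLU neurons repel.** Two neurons at angle $\delta$ have different activations on about a $\delta$ fraction of inputs. Their difference therefore receives noise of variance proportional to $\delta$, rather than $\delta^2$. As in the analysis of Barzilai and Shamir, this noise is nearly isotropic in $\mathbb R^d$. It pushes the neurons apart, and it dominates the drift when the network output is at most $\eta$ times a polynomial.

**The noise keeps the output small.** Label noise is known to drive SGD toward flat regions (Blanc et al., 2020; Li et al., 2022). Cornacchia et al. (2021) observed that pure label noise shrinks bias-free ReLU networks, and proved this for one neuron. We prove that, at every width, $\|\theta\|^2$ falls to $\eta$ times a polynomial and stays there for exponentially long.

## 4 General Lower Bound

Our assumptions concern only the inputs, the loss and the initialization.

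**Assumption 1 (Smoothed inputs).** We have $x=b+\sigma g$, where $\sigma\in(0,1]$ is a constant and $g\sim\mathcal N(0,I_d)$ is independent of $b$. The law of $b$ is invariant under permutations and sign changes of the coordinates. Moreover $\|b\|\le\sqrt d$, and $\mathbb E e^{v\cdot b}\le e^{\|v\|^2/2}$ for all $v$.

This covers standard Gaussian inputs, and the Boolean cube with Gaussian input noise of any constant variance.

**Assumption 2 (Loss).** The loss is three times continuously differentiable, with $\ell'(0)=-1$ and $\ell''(0)=1$.

Examples are the squared loss $\frac12(1-u)^2$, the logistic loss $\log(1+e^{-2u})$ and the exponential loss $e^{-u}$.

**Assumption 3 (Initialization).** The initial weights $w_i\sim\mathcal N(0,\sigma_w^2I_d)$ and $a_i\sim\mathcal N(0,\sigma_a^2)$ are independent, with $0<\sigma_w\le1$ and $\sigma_w\sqrt\eta\le\sigma_a\le\min\{\sigma_w,\sqrt\eta\}$.

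One may take the standard first layer $\sigma_w^2=1/d$ with $\sigma_a^2=\eta$. One may also take any small initialization $\sigma_w=\sigma_a\le\sqrt\eta$.

**Theorem 1.** *Under Assumptions 1–3, there are an absolute constant $C_0$ and constants $C,c>0$, depending only on $\sigma$ and $\ell$, such that the following holds. Let $d\ge C$ and $e^{-cd}\le\eta\le(md)^{-C_0}$. Then for every distribution $\mathcal F$ over targets and every $T\ge1$,*
$$\mathbb E_{f^\star\sim\mathcal F}\,\mathrm{TV}\big(\mu_T^{f^\star},\mu_T^0\big)\le CT\big(\Delta(\mathcal F)+e^{-cd}\big).$$

The proof is in Appendices A and B. Let $h_\theta$ be any classifier computed from the weights, such as $\operatorname{sign}f_\theta$. Under $\mu_T^0$ it is independent of the target, so its average accuracy is at most $(1+\Delta)/2$. After adjusting $C$, the theorem gives
$$\Pr\big(h_{\theta_T}(x)=y\big)\le\tfrac12+CT\big(\Delta(\mathcal F)+e^{-cd}\big),\tag{1}$$
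where the probability is over the target, the training run and a test example. So in this setting, SGD cannot weakly learn any class of super-polynomial SQ dimension in polynomial time. No post-processing of the weights can help.

The hiding argument also applies to other architectures. Let $G(\theta,x,y)$ be the loss gradient of an arbitrary predictor with $N$ parameters, and let $D_xG$ be its Jacobian in $x$.

**Definition.** For $\kappa\ge1$, a point $\theta$ is *$\kappa$-regular* if both of the following hold.

1. $G$ and its first two derivatives in $(\theta',x)$ exist and have norm at most $\kappa$ whenever $\|\theta'-\theta\|\le1/\kappa$ and $\|x\|\le3\sqrt d$.
2. Under random labels, $\mathbb E\big[D_xG\,D_xG^\top\,1\{\|x\|\le3\sqrt d\}\big]\succeq I_N/\kappa$ at $\theta$.

**Theorem 2.** *Under Assumption 1, let $\theta_0$ be Gaussian with covariance at least $I_N/\kappa$. Let $\delta$ be the probability that the random-label run visits a point that is not $\kappa$-regular before time $T$. If $d\ge C$ and $e^{-cd}\le\eta\le(Nd\kappa)^{-C_0}$, then*
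$$\mathbb E_{f^\star\sim\mathcal F}\,\mathrm{TV}\big(\mu_T^{f^\star},\mu_T^0\big)\le CT\big(\Delta(\mathcal F)+e^{-cd}\big)+\delta .$$

The proof is in Appendix C. Like the general theorem of Barzilai and Shamir, this result is conditional. Here the width and $\kappa$ may be arbitrary polynomials in $d$, and the condition does not involve the target.

## 5 Applications

Suppose $\mathcal F$ is the orbit of one target under a group of orthogonal maps that preserve the input law. The initialization and the updates respect this symmetry, so $\operatorname{sign}f_{\theta_T}$ has the same accuracy on every member of the orbit. Then (1) holds for each fixed target. We assume the conditions of Theorem 1 throughout this section. The proofs are in Appendix D.

### 5.1 Failure to Learn Small ReLU Networks in Polynomial Time

Let $k\ge2$ be even and let $u_1,u_2$ be orthonormal. We label inputs by the sign of the teacher network of Diakonikolas et al. (2020):
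$$f^\star(x)=\operatorname{sign}\Big(\sum_{l=0}^{2k-1}(-1)^l[v_l\cdot x]_+\Big),\qquad v_l=\cos\tfrac{\pi l}{k}\,u_1+\sin\tfrac{\pi l}{k}\,u_2 .$$
This target depends on two directions, and any student of width $m\ge2k$ can classify it perfectly.

**Theorem 3.** *For $x\sim\mathcal N(0,I_d)$ and every choice of $u_1,u_2$,*
$$\Pr\big(\operatorname{sign}f_{\theta_T}(x)=y\big)\le\tfrac12+CT\left(\binom{d+k-2}{k}^{-1/2}+e^{-cd}\right).$$

The number of steps needed is thus super-polynomial whenever $k\to\infty$, however slowly. For $k=\Theta(d)$ it is $e^{\Omega(d)}$.

### 5.2 Parities

**Theorem 4.** *Let $b$ be uniform on $\{\pm1\}^d$, let $x=b+\sigma g$, and let $y=\prod_{i\in I}b_i$ for a fixed set $I$ of size $k$. Then*
$$\Pr\big(\operatorname{sign}f_{\theta_T}(x)=y\big)\le\tfrac12+CT\left(\binom dk^{-1/2}+e^{-cd}\right).$$
*The same holds for $y=\prod_{i\in I}\operatorname{sign}(x_i)$ under any input law satisfying Assumption 1.*

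For fixed even $k$ and a small enough constant $\sigma$, a network of width $O(k)$ has accuracy $0.99$ on the first problem. SGD nevertheless needs $\Omega(d^{k/2})$ steps to reach accuracy $0.51$.

### 5.3 Bounds from the Information Exponent

**Theorem 5.** *Let $x\sim\mathcal N(0,I_d)$ and $f^\star(x)=\phi(Ux)$, where $U\in\mathbb R^{p\times d}$ has orthonormal rows. If all Hermite coefficients of $\phi$ of degree less than $k$ vanish, then*
$$\Pr\big(\operatorname{sign}f_{\theta_T}(x)=y\big)\le\tfrac12+CT\left(\Big(\frac{C(p+k)}{d}\Big)^{k/4}+e^{-cd}\right).$$

## 6 Discussion and Open Questions

For two-layer ReLU networks with a small step size, the noise that SQ arguments assume is supplied by SGD itself. A network may have enough parameters to store many examples, yet it retains too little about each one to get around an SQ lower bound.

Several cases remain open. We do not treat large step sizes, or output layers initialized at the usual scale. We do not treat biases, which allow a neuron to be active only on rare inputs. Our proof also uses the Gaussian component of the inputs, so it does not cover the unsmoothed cube. For deep smooth networks, Theorem 2 reduces the problem to a question about training on random labels, which we have not answered.

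## Appendix A. Conventions and Two General Lemmas

**Parameters.** Put $P=\eta^{-1/C_0}$, so that $P\ge md$ and $N\le2P$. We use integers $S,L,K,J$ with
$$P\ll S\ll L\ll K\ll J\ll1/\eta .$$
Each is, up to rounding, a sufficiently large fixed power of the one before. This determines $C_0$. We write $\mathrm{poly}(Z)$ for $Z^{O(1)}$, with an absolute exponent that does not depend on these choices.

Constants $C,c$ depend only on $\sigma$ and $\ell$, and $d$ is large in terms of them. The constant in the hypothesis $\eta\ge e^{-cd}$ is chosen last. It is small enough that a factor $\mathrm{poly}(1/\eta)$ can be absorbed into any of the terms $e^{-cd}$ below.

**Inputs.** For a unit vector $e$, the variable $e\cdot x$ has density at most $1/\sigma$, and $\Pr(|e\cdot x|>u)\le2e^{-u^2/4}$. Also $\sigma\sqrt d/2\le\|x\|\le2.5\sqrt d$, except with probability $e^{-cd}$.

Let $\chi=1\{\|x\|\le3\sqrt d\}$. We analyze the run that skips a step when $\chi=0$. For every target, it agrees with SGD except with probability $Te^{-cd}$. Write $\mathsf E[\cdot]=\mathbb E[\chi\,\cdot\,]$, and let $\|\cdot\|_2$ be the corresponding $L_2$ norm. By symmetry, there is $\varrho\in[c,2]$ such that
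$$\mathsf E\big[[w\cdot x]_+x\big]=\varrho w/2\quad\text{for all }w.\tag{2}$$

**Concentration.** We use Azuma's inequality in Euclidean space (Pinelis, 1994). A martingale with increments of norm at most $B$ moves more than $uB\sqrt n$ within $n$ steps with probability at most $2e^{-u^2/2}$.

### A.1 Hidden Steps

Fix a Borel set $\Theta\subseteq\mathbb R^N$. In the random-label run, let $\mathcal A_t$ be the event that $\theta_0,\dots,\theta_{t-1}\in\Theta$. Call step $t$ *hidden* if, possibly after adding auxiliary randomness, there exist

- an event $\mathcal E\subseteq\mathcal A_t$ with $\Pr(\mathcal A_t\setminus\mathcal E)\le e^{-cd}$,
- a random variable $\mathcal G$ independent of $z_t$, and
- a measure $\nu$ and a function $h$, both determined by $\mathcal G$,

such that
$$\Pr(\theta_t\in\cdot\,,\ \mathcal E\mid\mathcal G,z_t)\le h(x_t)\,\nu(\cdot),\qquad\mathbb E\big[\nu(\mathbb R^N)\,\|h\|_{L_2}\big]\le C.\tag{3}$$

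**Lemma 1.** *If steps $1,\dots,T$ are hidden, then $\mathbb E_{f^\star}\mathrm{TV}(\mu_T^{f^\star},\mu_T^0)\le CT(\Delta+e^{-cd})+\Pr(\mathcal A_T^c)$.*

*Proof.* Let $Q_\star$ be the Markov kernel that takes a step with target $f^\star$ from points of $\Theta$, and sends all other points to an absorbing state $\dagger$. Define $Q_0$ in the same way with random labels. Let $\mu$ be the initial law. For every Borel set $B$,
$$\mu_T^{f^\star}(B)\le\mu Q_\star^T(B\cup\{\dagger\})\le\mu_T^0(B)+\Pr(\mathcal A_T^c)+\mathrm{TV}(\mu Q_\star^T,\mu Q_0^T).$$
Next, we have the telescoping sum
$$\mu Q_\star^T-\mu Q_0^T=\sum_{t=1}^T\mu Q_0^{t-1}(Q_\star-Q_0)Q_\star^{T-t}.$$
Markov kernels contract total variation, so it suffices to bound each $\mu Q_0^{t-1}(Q_\star-Q_0)$. A true example has density $1+yf^\star(x)$ with respect to a randomly labeled one. Hence this signed measure is
$$B\mapsto\mathbb E\big[y_tf^\star(x_t);\ \theta_t\in B,\ \mathcal A_t\big],$$
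with the expectation taken in the random-label run.

The event $\mathcal A_t\setminus\mathcal E$ contributes mass at most $e^{-cd}$. Given $\mathcal G$, let $p(\theta\mid x,y)\le h(x)$ be the $\nu$-density of the left side of (3). The contribution of $\mathcal E$ has $\nu$-density $\mathbb E_x[f^\star\phi_\theta]$, where
$$\phi_\theta(x)=\tfrac12\big(p(\theta\mid x,1)-p(\theta\mid x,-1)\big).$$
The function $\phi_\theta$ does not depend on the target, and $|\phi_\theta|\le h$. So the average absolute value of this density is at most $\Delta\|h\|_{L_2}$. Integrate over $\nu$ and then over $\mathcal G$. ∎

### A.2 A Common Envelope for Perturbed Gaussians

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector, and let $A$ be a matrix with $AA^\top\succeq\lambda^2I_N$. There is a measure $\nu$ of mass at most $4$ with the following property. If $D$ is a Borel set and $\Xi:D\to\mathbb R^N$ has supremum norm and Lipschitz constant at most $\lambda/(2N)$, then*
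$$\Pr\big(A\xi+\Xi(\xi)\in\cdot\,,\ \xi\in D\big)\le\nu(\cdot).$$

*Proof.* Multiply by $(AA^\top)^{-1/2}$ and condition on the component of $\xi$ in $\ker A$. This reduces the claim to $A=I_N$ and $\lambda=1$.

The map $\xi\mapsto\xi+\Xi(\xi)$ is then injective on $D$, and its inverse expands volume by at most $(1-\frac1{2N})^{-N}\le2$. So the image density at $w$ is at most
$$2(2\pi)^{-N/2}\sup_{\|v\|\le1/(2N)}e^{-\|w-v\|^2/2}.$$
This bound depends on neither $D$ nor $\Xi$. Since $\|w-v\|^2\ge(1-\frac1{2N})\|w\|^2-\frac1{2N}$, its integral is at most $2\sqrt2\,e^{1/4}<4$. ∎

## Appendix B. Proof of Theorem 1

All labels in this appendix are random. Write $1_i=1\{w_i\cdot x>0\}$ and $r=-y\ell'(yf_\theta(x))$. A step that is not skipped is
$$a_i\leftarrow a_i+\eta r1_i\,w_i\cdot x,\qquad w_i\leftarrow w_i+\eta r1_i\,a_ix .$$
When $|f|\le1$, we have $r=y-f+O(f^2)$.

Let $q=c_1d/\log L$ for a small constant $c_1$, and let $j=\lfloor q/30\rfloor$. The lower bound on $\eta$ ensures $j\ge2$. Let $\Theta$ be the set of parameters satisfying:

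- **(G1)** $w_i\ne0$ and $|a_i|\le\|w_i\|$ for all $i$.
- **(G2)** $\|\theta\|\le P$ and $\sum_i|a_i|\|w_i\|\le\eta^{1/3}$.
- **(G3)** $\|\sum_i\beta_i\hat w_i\|\ge1/L$ for every unit vector $\beta$ with at most $j$ nonzero entries.

Under (G2), $|f|\le3\sqrt d\,\eta^{1/3}$ whenever $\chi=1$, and a step moves each neuron $(a_i,w_i)$ by at most $4\sqrt d\,\eta$ times its norm. The step changes $\|w_i\|^2-a_i^2$ by
$$\eta^2r^21_i\big(a_i^2\|x\|^2-(w_i\cdot x)^2\big)\ \ge\ -\eta^2r^21_i\|x\|^2\big(\|w_i\|^2-a_i^2\big).\tag{4}$$
So (G1) is preserved as long as (G2) holds. Under (G3), each $\hat w_i$ is at distance at least $1/L$ from the line through any other.

By Lemma 1, the theorem follows from two propositions.

**Proposition A.** *$\Pr(\mathcal A_T^c)\le CTe^{-cd}$.*

**Proposition B.** *Every step is hidden.*

### B.1 Preliminary Estimates

The first lemma adapts a known eigenvalue bound for separated data points (Oymak and Soltanolkotabi, 2020), with the roles of data and neurons exchanged.

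**Lemma 3.** *Let $e_1,\dots,e_m$ be unit vectors, each at distance at least $\delta\in(0,1]$ from the line through any other. Let $1_i=1\{e_i\cdot x>0\}$. For all $\beta\in\mathbb R^m$,*
$$\mathsf E\Big(\sum_i\beta_i1_i\Big)^2\ge\frac{\delta\|\beta\|^2}{\mathrm{poly}(P)},\qquad\mathsf E\Big\|\sum_i\beta_i1_iM_ix\Big\|^2\ge\frac{\delta^3\|\beta\|^2}{\mathrm{poly}(P)}.$$
*Here either $M_i=e_i^\top$ for all $i$, or $M_i=\alpha_i^2I-e_ie_i^\top$ with $|\alpha_i|\le1$ for all $i$.*

*Proof.* Choose $i$ maximizing $|\beta_i|$. Write $x=x_\perp+ue_i$ with $x_\perp\perp e_i$, and let $u_0=\sigma\delta/(8m)$. Given $b$, each $e_l\cdot x_\perp$ with $l\ne i$ is Gaussian with standard deviation at least $\sigma\delta$. So with probability at least $1/2$,
$$|e_i\cdot b|\le2,\qquad1\le\|x_\perp\|\le2.5\sqrt d,\qquad|e_l\cdot x_\perp|>u_0\ \text{ for all }l\ne i .$$
Condition on such $b$ and $x_\perp$. On $[-u_0,u_0]$, the variable $u$ has density at least $c$, and only the indicator $1_i$ changes.

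On this interval, each sum in the lemma has the form $A_0+A_1u+1\{u>0\}(B_0+B_1u)$. By rescaling $u$ and using the linear independence of these four functions, its squared integral is at least $c(u_0\|B_0\|^2+u_0^3\|B_1\|^2)$.

For the first sum, $B_0=\beta_i$. For the second, $\|B_0\|+\|B_1\|=|\beta_i|(\|M_ix_\perp\|+\|M_ie_i\|)\ge|\beta_i|$. ∎

Within a time window, a bar means that a neuron is divided by the value of $\|w_i\|$ at the start of the window.

**Lemma 4.** *Let $P^{30}\le n\le(\eta S)^{-2}$. Start from a point satisfying (G1), and stop the run once $\sup_x\chi|f_\theta(x)|>1/(S\sqrt n)$. With probability at least $1-e^{-P}$:*

*(a) Until time $n$ or the stop, each $(\bar a_i,\bar w_i)$ stays within $P^2\eta\sqrt n$ of its starting value.*

*(b) Either the run stops by time $n/4$, or at some time $s\le n/4$ we have $|a_i|\ge P^{-6}\eta\sqrt n\,\|w_i\|$ for all $i$.*

*Proof.* Until (a) fails, a normalized neuron has increments of norm $O(\eta\sqrt d)$. Their conditional means have norm $O(\eta\sqrt d/(S\sqrt n))$. Azuma's inequality gives (a) with failure probability at most $e^{-P^2}$. From now on, stop also if (a) fails.

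For (b), take $P^2$ consecutive blocks of length $n_1=\lfloor n/P^3\rfloor$. Over one block, $\bar a_i$ changes by $\eta\sum_s\chi y_s[\bar w_i\cdot x_s]_+$, with $\bar w_i$ frozen at the start of the block, plus an error. The error from freezing is a martingale with increments at most $\eta\,\mathrm{poly}(P)/S$. The error from replacing $r$ by $y$ is at most $\eta\sqrt{n_1}\,\mathrm{poly}(P)/S$. So the root mean square error is at most $\eta\sqrt{n_1}\,\mathrm{poly}(P)/S$.

By (2) and the Berry–Esseen theorem, the frozen sum lies in any given interval of length $4P^{-3}\eta\sqrt{n_1}$ with probability $O(P^{-3})$. Take a union bound over $i$. Given the past, a block ends unstopped with $\min_i|\bar a_i|\le P^{-3}\eta\sqrt{n_1}$ with probability at most $1/2$. All blocks do so with probability at most $2^{-P^2}$. ∎

### B.2 The Initial Phase

The first layer begins by shrinking almost without changing shape. Let $u_t=\sigma_w(1-\varrho\eta^2/4)^t$, and let $t_*$ be the first $t\ge0$ with $u_t^2\le\eta\sqrt S$. Note that $t_*\le\eta^{-3}$.

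**Lemma 5.** *With probability at least $1-e^{-cd}$, for all $t\le t_*$,*
$$\|a(t)\|^2\le\eta\,\mathrm{poly}(P),\qquad\|W_t/u_t-W_0/\sigma_w\|\le1/P,\tag{5}$$
*and $\theta_t\in\Theta$ with $1/2$ in place of $1/L$ in (G3). On this event, $\|\theta_{t_*}\|^2\le S\eta/4$.*

*Proof.* Except with probability $e^{-cd}$, the initialization satisfies (G1) and $\|a\|^2\le P^2\eta$, and
$$0.9\,\sigma_w\sqrt d\le\Big\|\sum_i\beta_iw_i\Big\|\le1.1\,\sigma_w\sqrt d$$
for all $j$-sparse unit vectors $\beta$. The last property follows from Gaussian singular value bounds and a union bound over supports, since $j\log(em)\le c_1d$. Given these properties, (5) implies all the other claims. Stop the run when (5) fails.

*The output layer.* Let $\psi=([w_i\cdot x]_+)_i$ and $H=\mathsf E\psi\psi^\top$. Before the stop, Lemma 3 gives $H\succeq u_t^2I/\mathrm{poly}(P)$.

The increment of $Z=\|a\|^2/\eta$ is $\chi(2rf+\eta r^2\|\psi\|^2)$, which has absolute value at most $1$. Its conditional mean is at most $-a^\top Ha+\eta u_t^2\,\mathrm{poly}(P)$. Its conditional second moment is at most $Ca^\top Ha+\eta u_t^2\,\mathrm{poly}(P)$.

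Hence $e^{cZ}$ is a supermartingale while $Z$ exceeds a threshold $Z_0=\mathrm{poly}(P)$, which we take to be at least $P^2$. An excursion above $Z_0$ reaches $Z_0+P^2$ with probability at most $e^{-P}$. A union bound over starting times gives the first part of (5).

*The first layer.* Let $\tilde O$ hide factors $\mathrm{poly}(P)$. Consider a block starting at time $t<t_*$, and put $u=u_t\le1$ and $R=u^2/\eta\ge\sqrt S$. Let its length be $n=\lfloor\eta^{-2}R^{-1/2}\rfloor$, cut off at $t_*$. Put $\delta=n\eta^2\le R^{-1/2}$. Throughout the block, $a=\tilde O(\sqrt\eta)$ and $f=\tilde O(u\sqrt\eta)$. The conditional mean increments are
$$\begin{aligned}w_i:&\quad-\eta\sum_la_ia_l\,\mathsf E[\psi_l1_ix]+\tilde O(\eta^2uR^{-1/2}),\\ aa^\top:&\quad-\eta(Haa^\top+aa^\top H)+\eta^2H+\tilde O(\eta^2u^2R^{-1/2}).\end{aligned}$$
Except with probability $e^{-P}$, the corresponding martingale parts stay $\tilde O(uR^{-3/4})$ and $\tilde O(u^2R^{-3/4})$ during the block. So $W$ moves by $\tilde O(uR^{-1/2})$. We may therefore freeze $H$ and $\mathsf E[\psi_l1_ix]$ at the start of the block without changing the error terms above.

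Let $B=\eta\sum_sa(s)a(s)^\top-\frac\delta2I$, with the sum taken over the block. The total change in $aa^\top$ is $\tilde O(\eta)=\tilde O(u^2/R)$. Summing the second line thus gives $HB+BH=\tilde O(u^2R^{-3/4})$, and hence $B=\tilde O(R^{-3/4})$. Summing the first line and using (2), the change in $w_i$ is
$$-\tfrac{\varrho\delta}{4}w_i+\tilde O(uR^{-3/4}).$$
So $W_t/u_t$ changes by $\tilde O(R^{-3/4})$ over the block. Each dyadic range of $R$ contains $O(R^{1/2})$ blocks. The total change is therefore $\tilde O(S^{-1/8})$, which is less than $1/P$. ∎

### B.3 The Norm Stays Small

**Lemma 6.** *Start from a point satisfying (G1) with $\|\theta\|^2\le S\eta/4$. The probability that $\|\theta_t\|^2>S\eta$ for some $t\le T$ is at most $Te^{-P}$.*

*Proof.* Let $Y_t=\|\theta_t\|^2/\eta$ and $F_t=\|f_{\theta_t}\|_2^2$. Since $\theta\cdot\nabla_\theta f=2f$,
$$Y_t-Y_{t-1}=\chi\big(4rf+\eta r^2\|\nabla_\theta f\|^2\big).\tag{6}$$
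The first term has conditional mean about $-4F_{t-1}$. We show that the noise keeps $F$ large enough for this term to outweigh the second.

*Step 1: blocks.* Start a block at a point $\theta_0$ satisfying (G1), with $Y_0\in[S/4,3S/4]$. Let
$$\phi=\nabla_\theta f_{\theta_0},\qquad\Sigma=\mathsf E\phi\phi^\top,\qquad V=\operatorname{tr}\Sigma .$$
By (2) and (G1), $cS\eta\le V\le9dS\eta$. Set $n=\lceil100N/(\eta V)\rceil$ and $\Lambda=n\eta V\in[100N,101N]$. Let $D_s=\theta_s-\theta_0$ and $X_s=\sum_{l<s}F_l$. The block ends at the first time $\tau$ at which $s=n$, or $X_s\ge P\Lambda$, or $\|D_s\|\ge P^3\sqrt\eta$.

Moving $w_i$ by a distance $\delta$ changes $\chi1_i$ with probability at most $\mathrm{poly}(P)\,\delta/\|w_i\|$. With (G1), this gives
$$\|\nabla_\theta f_{\theta_0+D}-\phi\|_2^2\le\mathrm{poly}(P)\big(\|D\|^2+\|D\|\|\theta_0\|\big).$$
Let $v_s=D_s+\theta_0/2$. Integrating along the segment from $\theta_0$ to $\theta_s$, we get, for $s<\tau$ and some $\epsilon=\mathrm{poly}(P)S^{-1/4}$,
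$$\|\nabla_\theta f_{\theta_s}-\phi\|_2\le\epsilon\sqrt V,\qquad\|f_{\theta_s}-\phi\cdot v_s\|_2\le\epsilon\sqrt{V\eta}.\tag{7}$$

*Step 2: $\mathbb EX_\tau\ge0.4\Lambda$.* Suppose not. The martingale part of $D_\tau$ has second moment at most $2\eta\Lambda$, and its drift has norm at most $2\sqrt{\eta\Lambda X_\tau}$. So $\mathbb E\|D_\tau\|^2\le C\eta P^2$. Markov's inequality gives $\Pr(\tau<n)\le1/P$.

Define the linear process
$$\tilde v_0=v_0,\qquad\tilde v_s=(I-\eta\Sigma)\tilde v_{s-1}+\eta\chi y_s\phi(x_s).$$
Then $v_s-\tilde v_s=\eta\sum_{l\le s}(I-\eta\Sigma)^{s-l}\omega_l$, where
$$\omega_l=\chi\big(r\nabla_\theta f_{\theta_{l-1}}-y_l\phi\big)+\Sigma v_{l-1}.$$
For $l\le\tau$, (7) bounds the norm of the conditional mean of $\omega_l$ by $C\epsilon(\sqrt{F_{l-1}V}+V\sqrt\eta)$. It bounds the conditional variance by $C\epsilon^2V$. Hence $\mathbb E[\|v_s-\tilde v_s\|^2;\,s\le\tau]\le\epsilon^2\eta\,\mathrm{poly}(P)$. Using (7) again,
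$$\mathbb E\Big[\sum_{s<n}\|f_{\theta_s}-\phi\cdot\tilde v_s\|_2^2;\ \tau=n\Big]\le\epsilon^2\mathrm{poly}(P)\le1.\tag{8}$$

Write $(\Sigma^{1/2}\tilde v_s)_{s<n}=z+Z$, where $z$ is the mean. Then $\tilde X:=\sum_{s<n}\|\phi\cdot\tilde v_s\|_2^2=\|z+Z\|^2$. The vector $Z$ is a sum of independent symmetric vectors, one for each example, each of squared norm at most $\eta\chi\|\phi\|^2\le1$.

An eigenvalue $\lambda$ of $\Sigma$ contributes $\eta^2\lambda^2\sum_{s<n}\sum_{l<s}(1-\eta\lambda)^{2l}$ to $\mathbb E\|Z\|^2$. This lies between $(n\eta\lambda-1)/2$ and $n\eta\lambda$. Therefore
$$0.495\Lambda\le\mathbb E\|Z\|^2\le\Lambda,\qquad\mathbb E\|Z\|^4\le3\Lambda^2+\Lambda\le4\Lambda^2 .$$
Since $Z$ is symmetric and $\|z+Z\|^2+\|z-Z\|^2\ge2\|Z\|^2$,
$$\mathbb E\min\{\tilde X,1000\Lambda\}\ge\mathbb E\min\{\|Z\|^2,500\Lambda\}\ge0.487\Lambda .$$
So $\mathbb E[\tilde X;\,\tau=n]\ge0.48\Lambda$. By (8), $(\mathbb EX_\tau)^{1/2}\ge\sqrt{0.48\Lambda}-1$, a contradiction.

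*Step 3: conclusion.* Within a block, the increment (6) has absolute value at most $1$. Its conditional mean is at most $-3.9F_{t-1}+1.1\eta V$, and its conditional second moment is at most $C(F_{t-1}+\eta V)$. By Step 2, $\mathbb E[Y_\tau-Y_0]\le-0.46\Lambda\le-1$.

The total drift and the total conditional variance in a block are at most $\mathrm{poly}(P)$ in absolute value. Freedman's inequality gives $\mathbb E\exp(|Y_\tau-Y_0|/\mathrm{poly}(P))\le2$. A second-order expansion then gives $\mathbb Ee^{\zeta(Y_\tau-Y_0)}\le1$ for some $\zeta=1/\mathrm{poly}(P)$.

Start consecutive blocks at any time when $Y\in[S/4,S/2]$, and continue until a block ends outside $[S/4,3S/4]$. By optional stopping, the exit is at the top with probability at most $e^{-\zeta S/4}\le e^{-P}$. Also $Y<S$ inside these blocks. If $Y$ ever exceeds $S$, then such a top exit occurs for the blocks started at the last preceding time with $Y\le S/2$. A union bound over starting times completes the proof. ∎

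### B.4 The Neurons Stay in General Position

**Proof of Proposition A.** Work on the event of Lemma 5. After time $t_*$, stop the run when $\|\theta\|^2>S\eta$ or (G3) fails. Before the stop, the run is in $\Theta$. By Lemma 6, it suffices to show that, for each $t>t_*$, the run stops at time $t$ through a failure of (G3) with probability at most $e^{-cd}$.

*The window.* Let $n_0=\lfloor\eta^{-2}S^{-6}\rfloor$, and consider the window from $t_0=\max\{t_*,t-n_0\}$ to $t$. Before the stop, $\chi|f|\le2\sqrt d\,S\eta$, so Lemma 4 applies with $n=n_0$. Stop also if some normalized neuron moves by $1/2$. This has probability at most $e^{-P}$.

If $t_0>t_*$, apply Lemma 4(b). Then apply Lemma 4(a) for the next $\lfloor n_0/P^{18}\rfloor$ steps, during which each $|\bar a_i|$ stays above half its value. Outside an event of probability $2e^{-P}$, a run that is not stopped before $t$ satisfies
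$$\eta^2\sum_{t_0\le s<t}\min_i\bar a_i(s)^2\ge S^{-13}.\tag{9}$$

*A supermartingale.* Fix a $j$-sparse unit vector $\beta$ and let $v=\sum_i\beta_i\bar w_i$. Before the stop, $\|v\|\ge1/(2L)$. The increment of $v$ is $\eta\chi rg(x)x$, where $g=\sum_i\beta_i\bar a_i1_i$. Lemma 3 gives
$$\|g\|_2^2\ge\frac{\sum_i\beta_i^2\bar a_i^2}{L\,\mathrm{poly}(P)},\qquad\text{and hence}\qquad\sup_xg^2\le L^2\|g\|_2^2.\tag{10}$$
Combine the second bound with the tail bounds for $\|x\|$ and $\hat v\cdot x$. This gives
$$\mathsf E[g^2\|x\|^2]\ge cd\,\|g\|_2^2,\qquad\mathsf E[g^2(\hat v\cdot x)^2]\le C\|g\|_2^2\log L .$$

Let $\rho$ be the relative change of $\|v\|^2$ in one step, and let $\lambda=\|g\|_2/\|v\|$. Since $|\mathbb E[r\mid x]|\le C\sqrt d\,S\eta$, the conditional moments of $\rho$ satisfy
$$\mathbb E\rho\ge\eta^2(cd\lambda^2-CdS\lambda),\qquad\mathbb E\rho^2\le C\eta^2\lambda^2\log L .$$
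Also $q|\rho|\le\eta\,\mathrm{poly}(L)\le1/2$, so $(1+\rho)^{-q/2}\le1-q\rho/2+q^2\rho^2$. Recall that $q\log L=c_1d$. For small enough $c_1$,
$$\mathbb E(1+\rho)^{-q/2}\le1-q\eta^2\big(\tfrac c4d\lambda^2-CdS\lambda\big)\le\exp\big(-\eta^2\lambda^2+\eta^2S^3\big).$$
Thus, up to the stop,
$$\|v_s\|^{-q}\exp\Big(\eta^2\sum_{t_0\le l<s}(\lambda_l^2-S^3)\Big)$$
is a supermartingale. Note that $\eta^2S^3n_0\le1$.

*A fixed combination.* We bound the probability that the run reaches time $t$ with $\|v_t\|\le4/L$.

First suppose $\|v_s\|>L^{-3/4}$ for some $s\in[t_0,t)$. This always holds if $t_0=t_*$, by Lemma 5. Start the supermartingale at the first such time. The probability is then at most $e(4L^{-1/4})^q\le L^{-q/5}$.

Otherwise, (9) and (10) give $\eta^2\sum_l\lambda_l^2\ge L^{1/2}/\mathrm{poly}(S)\ge L^{1/3}$. The supermartingale then grows from at most $L^q=e^{c_1d}$ to at least $\exp(L^{1/3}-1)$. This also has probability at most $L^{-q/5}$.

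*All combinations.* The $j$-sparse unit vectors have an $L^{-2}$-net of size at most $(3mL^2)^j\le L^{3j}\le L^{q/10}$. If (G3) fails at time $t$, then $\|v_t\|\le4/L$ for some $\beta$ in this net. The total probability is at most $2L^{-q/10}+3e^{-P}\le e^{-cd}$. ∎

### B.5 Every Step Is Hidden

**Proof of Proposition B.** Steps 1–5 treat $t>J$, and Step 6 treats $t\le J$. The event $\mathcal E$ is the intersection of $\mathcal A_t$ with the requirements listed below. On $\mathcal A_t$, each of them fails with probability at most $e^{-cd}$.

*Step 1: conditioning.* Apply Lemma 4(b) from time $t-J$, with $n=J$. We require that at some time in $[t-J,t-3J/4]$,
$$|a_i|\ge P^{-6}\eta\sqrt J\,\|w_i\|\quad\text{for all }i.$$
Condition on the run up to the first such time. We may assume that the parameters are then in $\Theta$. Renumber time so that this is time $0$ and $t$ becomes $n\in[3J/4,J]$. Put $e_i=\hat w_i(0)$, $\alpha_i=\bar a_i(0)$ and $M_i=\alpha_i^2I-e_ie_i^\top$.

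For $s\le K$, write $x_s=x_s'+K^{-1/4}\xi_s$, where $\xi_s$ is a standard Gaussian independent of $x'_s$. The vector $x_s'$ satisfies Assumption 1 with noise level at least $\sigma/2$. Call $s$ *free* if
$$s\le K,\qquad\|x_s'\|\le3\sqrt d-1,\qquad|e_i\cdot x_s'|>3\sqrt d\,K^{-1/4}\ \text{ for all }i .$$
Each $s\le K$ is free except with probability $\mathrm{poly}(P)K^{-1/4}$.

Let $\mathcal G$ consist of the run up to time $0$, all $x_s'$, the labels $y_s$ with $s<n$, and the non-free inputs $x_s$ with $s<n$. It is independent of $z_n$. Given $\mathcal G$ and $z_n$, the only remaining randomness is the standard Gaussian vector $\xi=(\xi_s)_{s\text{ free}}$. We require $\|\xi_s\|\le2\sqrt d$ for all $s$.

*Step 2: counting activation patterns.* Let $\pi_{is}=\chi(x_s)1\{w_i(s-1)\cdot x_s>0\}$. Each $\bar w_i$ stays within $\eta\,\mathrm{poly}(J)$ of $e_i$. So $\pi_{is}=\chi(x_s)1\{e_i\cdot x_s>0\}$ unless $|e_i\cdot x_s|\le\sqrt\eta$. In particular, $\mathcal G$ determines the patterns of the free examples.

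Let $\omega(x)$ be the number of $i$ with $|e_i\cdot x|\le\sqrt\eta$. By (G3), any $l\le j$ of the variables $e_i\cdot x$ have joint density at most $(L/2\sigma)^l$. Hence
$$\Pr(\omega\ge l)\le(mL\sqrt\eta/\sigma)^l\le\eta^{l/3}\quad(l\le j),\qquad\mathbb E[4^\omega;\ \omega<j]\le1+8\eta^{1/3}.$$
We require $\omega(x_s)<j$ for all $s\le n$. This fails with probability at most $J\eta^{j/3}\le e^{-cd}$.

Given $\mathcal G$, the array $\pi=(\pi_{is})_{s<n}$ has at most $\Pi=\prod_s2^{\omega(x_s)}1\{\omega(x_s)<j\}$ possible values on $\mathcal E$, where the product is over non-free $s<n$. Given also $x_n$, the last pattern has at most $h(x_n)=2^{\omega(x_n)}1\{\omega(x_n)<j\}$ possible values. By independence,
$$\mathbb E\,\Pi\le(1+8\eta^{1/3})^J\le2,\qquad\|h\|_{L_2}\le2.\tag{11}$$

*Step 3: coordinates.* The parameters move at different speeds. By (4), $\|w_i\|^2-a_i^2$ moves only at order $\eta^2$, and $w_i$ moves slowly when $a_i$ is small. We therefore use the coordinates
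$$\varphi_i=(\varphi_i^1,\varphi_i^2,\varphi_i^3)=\left(\frac{\bar a_i-\alpha_i}{\eta},\ \frac{\bar w_i^\perp}{\eta\alpha_i},\ \frac{\|\bar w_i\|^2-\bar a_i^2-(1-\alpha_i^2)}{\eta^2}\right)\in\mathbb R\times e_i^\perp\times\mathbb R,$$
where $\perp$ denotes projection orthogonal to $e_i$. Since $e_i\cdot\bar w_i>0$ in the window, the vector $\varphi\in\mathbb R^N$ determines $\theta$ through
$$\bar a_i=\alpha_i+\eta\varphi_i^1,\qquad\bar w_i^\perp=\eta\alpha_i\varphi_i^2,\qquad e_i\cdot\bar w_i=\big(1-\alpha_i^2+\eta^2\varphi_i^3+\bar a_i^2-\|\bar w_i^\perp\|^2\big)^{1/2}.$$
On the ball $\|\varphi\|\le J^2$, these functions are smooth with derivatives $O(\eta)$. The exact increment of $\varphi_i$ is
$$\pi_{is}\Big(r\,\bar w_i\cdot x_s,\ \ r\big(1+\tfrac\eta{\alpha_i}\varphi_i^1\big)x_s^\perp,\ \ r^2\big(\bar a_i^2\|x_s\|^2-(\bar w_i\cdot x_s)^2\big)\Big).$$
Write the increment of $\varphi$ as $\gamma_s+B_s\varphi+R_s$, where
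$$(\gamma_s)_i=\pi_{is}\big(y_s\,e_i\cdot x_s,\ y_sx_s^\perp,\ x_s^\top M_ix_s\big),\qquad(B_s\varphi)_i=\big(0,\ \tfrac\eta{\alpha_i}\varphi_i^1\,\pi_{is}y_sx_s^\perp,\ 0\big).$$
Then $\|B_s\|\le\mathrm{poly}(P)/\sqrt J$, and $B_sB_{s'}=0$ for all $s,s'$.

For a fixed pattern, $f=\sum_i\pi_{is}a_iw_i\cdot x$ is a smooth function of $(\varphi,x)$ on the convex set $\{\|\varphi\|\le J^2,\ \|x\|\le3\sqrt d\}$. By (G2) at time $0$, this function and its first derivatives are at most $\eta^{1/3}\mathrm{poly}(J)$ there. The same bound follows for $r-y$, and hence for $R_s$.

Solving the recursion gives
$$\varphi(k)=\sum_{s\le k}\Big(I+\sum_{s<s'\le k}B_{s'}\Big)(\gamma_s+R_s).\tag{12}$$
By induction on $k$, $\|\varphi(k)\|\le J^{3/2}\mathrm{poly}(P)$, so the run stays in the ball.

Call a set of values of $\xi$ a *cell* if it is obtained by fixing $\mathcal G$, $z_n$ and all patterns, and requiring $\mathcal E$. Let $\Lambda$ be the largest Lipschitz constant of the maps $\xi\mapsto\varphi(k)$ on a cell. Equation (12) gives $\Lambda\le\mathrm{poly}(J)(1+\eta^{1/3}\Lambda)$, so $\Lambda\le\mathrm{poly}(J)$. Consequently, the terms of (12) that involve $R_s$ have total size and Lipschitz constant at most $1$ on each cell.

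*Step 4: the Gaussian part.* On a cell,
$$\sum_{s\le K}\gamma_s=\text{const}+A\xi+Q(\xi),$$
where the constant depends only on $\mathcal G$ and $\pi$. Here $A\xi=K^{-1/4}\sum_{s\text{ free}}D_x\gamma_s(x_s')\,\xi_s$. The vector $Q$ has only third components, given by
$$K^{-1/2}\sum_{s\text{ free}}\pi_{is}\big(\xi_s^\top M_i\xi_s-\operatorname{tr}M_i\big).$$
It is $\mathrm{poly}(P)$-Lipschitz on the cell. By Bernstein's inequality, we may require $\|Q\|\le\mathrm{poly}(P)$.

Identify $\mathbb R\times e_i^\perp$ with $\mathbb R^d$. The transpose of $D_x\gamma_s(x'_s)$ maps $(p_i,\beta_i)_{i\le m}$ to
$$\sum_i1\{e_i\cdot x_s'>0\}\big(y_sp_i+2\beta_iM_ix_s'\big).$$
In the expected squared norm, the cross term vanishes because $y_s$ is a random sign. Apply Lemma 3 to each coordinate of the first part, and to the second part. The expected squared norm is at least $(\|p\|^2+\|\beta\|^2)/\mathrm{poly}(L)$.

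Restricting to free $s$ loses at most $\mathrm{poly}(P)K^{-1/4}(\|p\|^2+\|\beta\|^2)$, which is negligible. By Hoeffding's inequality applied to the matrix entries, we may require
$$AA^\top\succeq\frac{\sqrt K}{\mathrm{poly}(L)}\,I_N.\tag{13}$$

*Step 5: the envelope.* By Azuma's inequality, we may require
$$\Big\|\sum_{K<s<n}\pi_{is}y_sx_s\Big\|\le P^2\sqrt J\quad\text{for all }i.\tag{14}$$
Given $\mathcal G$, this is a condition on $\pi$ alone. Let $\Gamma_\pi=I+\sum_{K<s<n}B_s$. Its inverse is $I-\sum_{K<s<n}B_s$. By (14), both have norm at most $\mathrm{poly}(P)$.

In (12), the terms $\gamma_s$ and $B_{s'}\gamma_s$ with all indices strictly between $K$ and $n$ depend only on $\mathcal G$ and $\pi$. So on a cell,
$$\varphi(n)=v_\pi+\Gamma_\pi A\xi+\Xi(\xi),$$
where $v_\pi$ depends only on $\mathcal G$ and $\pi$, and
$$\Xi=\Gamma_\pi Q+\sum_{s<s'\le K}B_{s'}\gamma_s+B_n\sum_{s\le K}\gamma_s+B_n\sum_{K<s<n}\gamma_s+\gamma_n+(\text{terms with }R_s).$$
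The second and third terms have size and Lipschitz constant at most $\mathrm{poly}(K)/\sqrt J\le1$. The fourth and fifth are constant on the cell. The fourth has size at most $\mathrm{poly}(P)$ by (14), because $B_n$ reads only first components. So $\Xi$ has size and Lipschitz constant at most $\mathrm{poly}(P)$.

By (13), the least singular value of $\Gamma_\pi A$ is at least $K^{1/4}/\mathrm{poly}(L)$, which is far larger. Lemma 2 gives a measure $\nu_\pi$ of mass at most $4$ that dominates the law of $\varphi(n)$ on the cell. The last example and its pattern enter only through $\Xi$ and the cell, so $\nu_\pi$ does not depend on them.

Let $\nu$ be the sum of the measures $\nu_\pi$ over the admissible $\pi$, restricted to the ball and mapped back to parameter space. Set $\nu=0$ if $\mathcal G$ violates one of our requirements. Then $\nu$ has mass at most $4\Pi$. Summing over the last pattern and using (11) gives (3).

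*Step 6: early steps.* For $t\le J$, we use the randomness of the initialization. Since $\sigma_a\ge\sigma_w\sqrt\eta$, we can write $\theta_0=\theta'+\sigma_w\eta^{3/4}\xi$, where $\theta'$ is Gaussian and $\xi\sim\mathcal N(0,I_N)$ is independent of it. Let $\mathcal G=(\theta',z_1,\dots,z_{t-1})$ and $e_i=\hat w_i'$.

We require that the $e_i$ satisfy (G3), that $\|w_i'\|\ge\sigma_w$, that $\|\theta'\|\le P\sigma_w$, and that $\|\xi\|\le P$. As in Lemma 5, these hold except with probability $e^{-cd}$. The directions $\hat w_i$ then stay within $\eta^{3/4}\mathrm{poly}(J)$ of $e_i$. So Step 2 applies, with no free examples.

For fixed patterns, each increment has norm at most $\eta\sigma_w\mathrm{poly}(P)$, and is $\eta\,\mathrm{poly}(P)$-Lipschitz in $\theta\in\Theta$. Hence, on each cell,
$$\frac{\theta_t-\theta'}{\sigma_w\eta^{3/4}}=\xi+\Xi(\xi),$$
where $\Xi$ has size and Lipschitz constant at most $\eta^{1/4}\mathrm{poly}(J)\le1/(2N)$. Lemma 2 and (11) again give (3). This proves Proposition B, and with it Theorem 1. ∎

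## Appendix C. Proof of Theorem 2

Now $P=\eta^{-1/C_0}\ge Nd\kappa$. Let $\Theta$ be the set of $\kappa$-regular points. By Lemma 1, it suffices to show that every step is hidden. We do so with $h=1$.

Let $t>K$, and condition on the run up to $\theta^\circ=\theta_{t-K-1}\in\Theta$. Until time $t$, the run stays within $\eta\kappa(K+1)<1/\kappa$ of $\theta^\circ$. Split each of the next $K$ inputs as $x_s'+K^{-1/4}\xi_s$, and call $s$ free if $\|x_s'\|\le3\sqrt d-1$. Define $\mathcal G$ and $\xi$ as in Appendix B.5, and require $\|\xi_s\|\le2\sqrt d$.

For free $s$, expand $G(\theta^\circ,x_s,y_s)$ to first order around $x_s'$. This gives
$$\frac{\theta^\circ-\theta_t}{\eta}=v+A\xi+\Xi(\xi),\qquad A\xi=K^{-1/4}\sum_{s\text{ free}}D_xG(\theta^\circ,x_s',y_s)\,\xi_s,$$
where $v$ is determined by $\mathcal G$. The term $\Xi$ has three parts.

1. *The Taylor remainders.* On $\|\xi_s\|\le2\sqrt d$, each has size and Lipschitz constant at most $\mathrm{poly}(P)K^{-1/2}$. Set it to zero elsewhere, and move its conditional mean into $v$. The sum is $\mathrm{poly}(P)$-Lipschitz on $\mathcal E$. By Azuma's inequality, we may require it to have size at most $\mathrm{poly}(P)$.
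2. *The last gradient, evaluated at $\theta^\circ$.* It has norm at most $\kappa$ and does not depend on $\xi$.
3. *The error from replacing the iterates by $\theta^\circ$.* It has size and Lipschitz constant at most $\eta\,\mathrm{poly}(K)$.

Replacing $x$ by $x'$ and restricting to free examples changes the matrix in the definition of regularity by at most $\mathrm{poly}(P)K^{-1/4}$. By Hoeffding's inequality, we may therefore require $AA^\top\succeq\sqrt K\,I/(4\kappa)$. Lemma 2 gives (3).

For $t\le K$, write $\theta_0=\theta'+\eta^{3/4}\xi$, let $\mathcal G=(\theta',z_1,\dots,z_{t-1})$, and require $\|\xi\|\le P$. Given $\mathcal G$, all runs in $\mathcal E$ stay within $1/\kappa$ of one regular point. So $(\theta_t-\theta')/\eta^{3/4}=\xi+\Xi(\xi)$, where $\Xi$ has size and Lipschitz constant at most $\eta^{1/4}\mathrm{poly}(K)$. Lemma 2 applies again. ∎

## Appendix D. Applications: Proofs for Section 5

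Let $\mathcal T=\mathbb E_{f^\star}[f^\star\otimes f^\star]$, viewed as an operator on $L_2$. By Cauchy–Schwarz,
$$\Delta^2\le\|\mathcal T\|_{\mathrm{op}}\le\|\mathcal T\|_{\mathrm{HS}}=\big(\mathbb E\langle f_1^\star,f_2^\star\rangle^2\big)^{1/2},\tag{15}$$
where $f_1^\star,f_2^\star$ are independent draws from $\mathcal F$. If $\mathcal F$ is uniform on $D$ targets, then $\|\mathcal T\|_{\mathrm{op}}$ is $1/D$ times the top eigenvalue of their Gram matrix. Gershgorin's theorem gives the bound $\Delta\le\sqrt{2/D}$ from Section 2.

By (1) and symmetry, it remains to bound $\Delta$ for the orbit of each target.

**Proof of Theorem 3.** For even $k$, the teacher equals $\sum_{l<k}(-1)^l|v_l\cdot x|$. It has a kink, so it is not identically zero. It is linear on each of $2k$ sectors, and a rotation by $\pi/k$ in the plane of $u_1,u_2$ reverses its sign. So it is nonzero almost everywhere, and $f^\star$ contains only angular frequencies that are odd multiples of $k$.

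A polynomial of degree less than $k$ contains only angular frequencies less than $k$. Hence $f^\star$, viewed as a function on the sphere, is orthogonal to the spaces $\mathcal H_l$ of spherical harmonics with $l<k$.

Since $f^\star$ is scale invariant, we may take the test function $\phi$ to be a function on the sphere. Let $f_l^\star$ and $\phi_l$ denote the components in $\mathcal H_l$. For a uniformly random orthogonal map $O$, Schur orthogonality gives
$$\mathbb E_O\langle f^\star\circ O,\phi\rangle^2=\sum_{l\ge k}\frac{\|f_l^\star\|^2\|\phi_l\|^2}{\dim\mathcal H_l}\le\binom{d+k-2}{k}^{-1},$$
because $\dim\mathcal H_l\ge\binom{d+l-2}{l}$. ∎

**Proof of Theorem 4.** The targets are $\prod_{i\in I}\tanh(x_i/\sigma^2)$ in the first case and $\prod_{i\in I}\operatorname{sign}(x_i)$ in the second. By sign symmetry, the $\binom dk$ members of each family are orthogonal, and their norms are at most $1$. So $\Delta\le\binom dk^{-1/2}$.

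For the remark following the theorem, let $k$ be even, fix $i_0\in I$, and put $s=\sum_{i\in I}x_i$. On the cube, the parity is a function of $sx_{i_0}$, which takes $k$ values. It is therefore a linear combination of $O(k)$ functions $|sx_{i_0}-l|=|s-lx_{i_0}|$, and each of these is a sum of two bias-free ReLUs. This network is continuous and depends on $k$ coordinates. So its accuracy tends to $1$ as $\sigma\to0$, uniformly in $d$. ∎

**Proof of Theorem 5.** Let $U,U'$ be independent uniformly random frames. The Hermite expansion gives $|\mathbb E[\phi(Ux)\phi(U'x)]|\le\|UU'^\top\|_{\mathrm{op}}^k$. Concentration on the sphere and a net argument give
$$\Pr\Big(\|UU'^\top\|_{\mathrm{op}}>C\sqrt{(p+u)/d}\Big)\le e^{-u}\quad\text{for all }u\ge0 .$$
Hence $\mathbb E\|UU'^\top\|_{\mathrm{op}}^{2k}\le(C(p+k)/d)^k$, and (15) gives $\Delta\le(C(p+k)/d)^{k/4}$. ∎
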